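# Guessing the Rejected List from Rankings: Tight Bounds for Bin Packing with Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *bin packing with rejection*, each of $n$ items is either packed into unit bins or refused at a given cost, and the number of bins plus the total rejection cost is minimized. The scheme of Bein, Correa and Han guesses the rejected list among $n^{O(\epsilon^{-2})}$ candidates, computed from the rejection costs and the order of the sizes. We ask how many candidates such a guess needs, and whether it needs any numbers at all. We first show that the two rankings of the items, by size and by rejection cost, suffice to compute $n^{O(1/\epsilon)}$ lists, one of which has value at most $(1+\epsilon)OPT+1$ when the other items are packed optimally. Then we show that the additional bin can be avoided with $n^{O(1/\epsilon)}$ lists if the rejection costs are known, and with $n^{O(\epsilon^{-1}\log n)}$ lists if only their ranking is known. For small $\epsilon$ and large $n$, all these exponents are optimal up to constant factors. For the underlying problem on two rankings we also determine the leading constant, which is $\ln 2$. The upper bounds hold for variable-sized bins, and a polynomial guess exists for any fixed number of rankings.

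## 1 Introduction

Packing with rejection models a company that can either ship a task itself or pay a third party to do so. There are two decisions: which items to give away, and how to pack the rest. Bin packing algorithms take care of the second. In this paper we study how much information and how much enumeration the first one requires.

Formally, we are given a list $L$ of $n\ge2$ items with sizes $s_i\in(0,1]$ and rejection costs $r_i\ge0$. We write $s(X)$ and $r(X)$ for sums over a set $X$. Let $pack(A)$ be the least number of unit bins that hold $A$. In the *variable-sized* problem there is a finite set of bin sizes, the largest being 1, and $pack(A)$ is the least total size of bins that hold $A$. The value of a rejected list $R\subseteq L$ is
$$val(R)=pack(L\setminus R)+r(R),$$
and $OPT$ is the minimum value. The problem was studied by Dósa and He [6], and Epstein [8] gave the first asymptotic polynomial time approximation scheme (APTAS). Bein, Correa and Han [2] gave a faster one, which also handles variable-sized bins. Later, methods based on linear programming led to a fully polynomial asymptotic scheme [9] and to additive error $O(\log^2 OPT)$ [18].

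The scheme of [2] has a property that these later algorithms lack. Following the multiple knapsack scheme of Chekuri and Khanna [5], it writes down $n^{O(\epsilon^{-2})}$ candidates for the rejected list *before any packing is done*. It uses the sizes only to sort the items, and it never looks at the bins. This is why the same guess works for variable-sized bins. A closer estimate of the binomial coefficient in [2] gives $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ candidates, which is the best bound we know for such a guess. Recent schemes for norm-budgeted knapsack [1] and for generalized bin covering [19] still have exponent $O(\epsilon^{-2})$. We are not aware of any lower bound, or of a guess that does without the values of the rejection costs.

**Our contribution.** We determine how many candidates are needed if, for every instance consistent with what the guess knows, some candidate must be nearly optimal.

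| Known to the guess | $val\le(1+\epsilon)OPT+1$ | $val\le(1+\epsilon)OPT$ |
|---|---|---|
| size ranking and rejection costs | $n^{\Theta(1/\epsilon)}$ | $n^{\Theta(1/\epsilon)}$ |
| size ranking and cost ranking | $n^{\Theta(1/\epsilon)}$ | $n^{\Theta(\epsilon^{-1}\log n)}$ |

The upper bounds (Theorems 2 and 3) are constructive and hold for all sets of bin sizes at once. The lower bounds (Theorems 4 and 5) hold for unit bins, for $\epsilon\le1/200$ and $n$ large in terms of $\epsilon$. Thus, if one more bin is allowed, the rejection costs can be replaced by their ranking. Without that bin, no polynomial guess from rankings exists.

Behind the second row is a statement about two arbitrary linear orders, for which we obtain the sharp bound $n^{(\ln2+o(1))/\epsilon}$ (Theorem 1). The first row applies to every packing cost that does not grow when items are removed or replaced by smaller ones. In that generality, even an adaptive randomized algorithm needs $n^{\Omega(1/\epsilon)}$ evaluations of the packing cost (Theorem 6). A maximization version reduces the exponent for norm-budgeted knapsack from the $O(\epsilon^{-2})$ of [1] to $O(1/\epsilon)$. Finally, we treat several rankings (Theorem 7). Our results concern the guess; for bin packing with all numbers known, the algorithms of [9, 18] remain faster.

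Several of our tools have known origins. Efficient allocations under rankings are outcomes of picking sequences [3], and picking sequences for chores are studied in [10]. Following a path inside a corridor at one bit per step is the idea of Kolmogorov and Tikhomirov [15] for Lipschitz functions. Lemma 1 is a shifting argument in the manner of [11], and the replacement order is that of [7]. Ordinal scheduling [16] asks for a single solution computed from a ranking. The portfolios of [4, 12] are small families of solutions for an unknown norm, but there the cost vectors are known.

The outline of our main construction is as follows: i) We peel off the items in rounds, accepting small items and rejecting cheap ones. ii) Items that are both small and cheap are divided in batches, and one guessed bit per batch lets the errors cancel. iii) The rounding errors of a round are given to the side that owns most of the undecided items, since that side can afford them.

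Throughout, $0<\epsilon\le1$, $[t]=\{1,\dots,t\}$ and $x^+=\max(x,0)$. To *guess* means to try all possibilities. If the guesses of every run can be written down, one after another, with at most $N$ bits in total, then there are at most $2^N$ runs.

## 2 Guessing the rejected list from two rankings

The *size ranking* and the *cost ranking* are linear orders on $L$ along which $s$ and $r$, respectively, are nondecreasing. The words smaller, larger and cheaper always refer to these orders. A *top set* of a ranking is a final segment of it. A *split* is a partition $(A,R)$ into accepted and rejected items.

**Definition 1.** A split $(A',R')$ *$\epsilon$-covers* a split $(A,R)$ if

- $|A'\cap T|\le(1+\epsilon)|A\cap T|$ for every top set $T$ of the size ranking, and
- $|R'\cap T|\le(1+\epsilon)|R\cap T|$ for every top set $T$ of the cost ranking.

A family of splits is an *$\epsilon$-cover* if every split is $\epsilon$-covered by one of its members.

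**Lemma 1.** *If $(A',R')$ $\epsilon$-covers $(A,R)$, then $r(R')\le(1+\epsilon)r(R)$ and $pack(A')\le(1+2\epsilon)pack(A)+1$, also for variable-sized bins.*

*Proof.* The function $r$ is a nonnegative combination of indicators of top sets. This gives the first claim.

Let $x_1,x_2,\dots$ and $y_1,y_2,\dots$ list $A'$ and $A$ from the largest item down. The top set starting at $x_i$ contains at least $j(i)=\lceil i/(1+\epsilon)\rceil$ items of $A$. Hence $y_{j(i)}$ exists and is at least as large as $x_i$. The values of $j(\cdot)$ form an initial segment of the positive integers. For each such value $j$, put the first $x_i$ with $j(i)=j$ in the place of $y_j$ in an optimal packing of $A$. Charge every other $x_i$ to $y_{j(i)}$.

For each $j$, at most $\epsilon j$ items are charged to $y_1,\dots,y_j$. By summation by parts, the charged items have total size at most $\epsilon s(A)\le\epsilon\, pack(A)$. First Fit packs them into at most $2\epsilon\,pack(A)+1$ unit bins. $\square$

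So it suffices to construct a small cover. We begin with an exchange argument, which extends the small-packed solutions of [2].

**Definition 2.** A split $(A,R)$ is *stable* if there are no $a\in A$ and $u\in R$ such that $u$ is smaller than $a$ and $a$ is cheaper than $u$.

Exchanging such a pair gives a split that 0-covers the old one and has a smaller sum of size ranks in $A$. Hence every split is 0-covered by a stable split, and we only have to cover stable splits. The restriction of a stable split to a subset is stable.

**Lemma 2.** *Let $(A,R)$ be a stable split of a set $S$. Below, $X$ denotes an initial segment of $S$ by size and $Y$ an initial segment of $S$ by cost.*

*(a) For all $X,Y$ we have $X\setminus Y\subseteq A$ or $Y\setminus X\subseteq R$.*

*(b) For each integer $0\le t\le|S|$ there are $X,Y$ with $|X\cup Y|=t$, $X\setminus Y\subseteq A$ and $Y\setminus X\subseteq R$.*

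*Proof.* (a) Items $u\in(X\setminus Y)\cap R$ and $a\in(Y\setminus X)\cap A$ would violate stability.

(b) We use induction on $t$, starting from empty sets. Let $x$ be the smallest and $y$ the cheapest item outside $X\cup Y$. By stability, $x\in A$ or $y\in R$. If $x\in A$, extend $X$ up to $x$. All other items added to $X$ lie in $Y$. So $X\cup Y$ and $X\setminus Y$ gain only $x$, and $Y\setminus X$ gains nothing. The case $y\in R$ is symmetric. $\square$

### 2.1 Dividing a set in batches

The procedure $\mathrm{Pick}(Z,b,q,w)$ splits a set $Z$. It receives a batch length $b\ge1$, a quota $0\le q\le|Z|$, and a word $w$ of $\lceil|Z|/b\rceil$ letters from $\{\text{accept},\text{reject}\}$.

An *accept step* accepts the smallest undecided item of $Z$, and a *reject step* rejects the cheapest one. Each letter calls for $b$ steps of its kind, as long as items remain. The quota overrides the word. Once $q$ items are accepted, all further steps are reject steps. Once $|Z|-q$ items are rejected, all further steps are accept steps. Thus exactly $q$ items are accepted.

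**Lemma 3.** *Let $(A,R)$ be a stable split of $Z$, let $p,p'\ge0$ be integers with $b\le p+p'+1$, and put $d=q-|A|$. For some word $w$, the output $(A',R')$ satisfies*
$$|A'\cap T|\le|A\cap T|+p+d^+,\qquad |R'\cap T'|\le|R\cap T'|+p'+(-d)^+$$
*for all top sets $T$ by size and $T'$ by cost.*

*Proof.* At any moment, let $E$ be the number of accepted items minus the number of decided items of $A$. Accepting an item of $R$ raises $E$ by one, rejecting an item of $A$ lowers it by one, and other steps leave it unchanged. It starts at $0$ and ends at $d$.

We choose the letters so that $-p\le E\le p'$ until the quota takes over. Before a letter, let $X$ be the $b$ smallest and $Y$ the $b$ cheapest undecided items, or all of them if there are fewer. By Lemma 2(a), $X\cap R\subseteq Y$ or $Y\cap A\subseteq X$. In either case
$$|X\cap R|+|Y\cap A|\le b\le p+p'+1 .$$
Hence $E+|X\cap R|\le p'$ or $E-|Y\cap A|\ge-p$, and one of the two letters keeps $E$ in range. After the quota takes over, $E$ moves monotonically to $d$. So at all times
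$$\min(-p,d)\le E\le\max(p',d).$$

Suppose that some item of $T$ is accepted, and let $D$ be the undecided set just before this first happens. The item is the smallest in $D$, so $D\subseteq T$. Therefore
$$|A'\cap T|=|A'\cap D|=|A\cap D|+d-E\le|A\cap T|+p+d^+ .$$
The second inequality follows in the same way, using $|R'\cap D|=|R\cap D|+E-d$. $\square$

### 2.2 Guessing the rounds

Put $\eta=\sqrt{\epsilon\ln(1/\epsilon)}$. We assume that $\epsilon$ is at most an absolute constant $\epsilon_0$, chosen so that $\sqrt\epsilon\le\eta\le1/24$. Put $\epsilon'=(1-9\eta)\epsilon$.

**Our algorithm.** Let $S=L$. While $m=|S|>4/\epsilon$, perform the following round.

1. Put $g=\lceil\eta^2\epsilon m\rceil$ and guess multiples $\alpha,\beta\in[0,m]$ of $g$. Let $X$ be the $\alpha$ smallest and $Y$ the $\beta$ cheapest items of $S$. Abandon the run unless $\eta m\le|X\cup Y|\le4\eta m$.
2. Accept $X\setminus Y$ and reject $Y\setminus X$. Put $Z=X\cap Y$ and $S'=S\setminus(X\cup Y)$.
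3. Guess $q\in\{0,\dots,|Z|\}$ such that $q$ or $|Z|-q$ is a multiple of $g$. Guess a word $w$, and split $Z$ by $\mathrm{Pick}(Z,\lfloor\epsilon'|S'|\rfloor,q,w)$.
4. Replace $S$ by $S'$.

At the end, guess an arbitrary split of the at most $4/\epsilon$ remaining items.

Since $|S'|\ge5m/6$ and $\epsilon'\ge5\epsilon/8$, we have $\epsilon'|S'|>2$, so the batch length is positive. We write $S_j,m_j,g_j,X_j,Y_j,Z_j$ for the objects of round $j$.

### 2.3 Analysis

**Lemma 4.** *For $n\ge1/\epsilon$, a run guesses at most $(1+O(\eta))\,\epsilon^{-1}\ln(\epsilon n)+O(1/\epsilon)$ bits.*

*Proof.* There are at most $1+\eta^{-1}\ln(\epsilon n)$ rounds. Since $m/g\le\epsilon^{-2}$, the triple $(\alpha,\beta,q)$ takes $O(\ln(1/\epsilon))$ bits. As $\ln(1/\epsilon)/\eta=\eta/\epsilon$, all triples together take $O(\eta\epsilon^{-1}\ln(\epsilon n)+1/\epsilon)$ bits. This bound also covers one letter per round and the final guess.

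For the other letters we use $|Z_j|\le m_j-m_{j+1}$, $m_{j+1}\ge(1-4\eta)m_j$, and $1/\lfloor x\rfloor\le1/x+2/x^2$ for $x\ge1$. Their number is at most
$$\sum_j\frac{m_j-m_{j+1}}{\lfloor\epsilon'm_{j+1}\rfloor}\le\frac1{1-4\eta}\sum_j\left(\frac1{\epsilon'}\ln\frac{m_j}{m_{j+1}}+\frac2{\epsilon'^2}\Big(\frac1{m_{j+1}}-\frac1{m_j}\Big)\right).$$
The sum telescopes, and every $m_j$ in it exceeds $1/\epsilon$. So the right side is at most $\ln(\epsilon n)/((1-4\eta)\epsilon')+O(1/\epsilon)$. $\square$

**Lemma 5.** *The outputs of the algorithm form an $\epsilon$-cover.*

*Proof.* Fix a stable split $(A,R)$. We describe the right guesses in a round. Apply Lemma 2(b) to $S$ with $t=\lceil2\eta m\rceil$, and call the resulting segments $X^*,Y^*$.

- If $|R\cap S|\ge m/2$, we speak of an *$R$-round*. Round $|X^*|$ down and $|Y^*|$ up to multiples $\alpha,\beta$ of $g$. Let $q$ be $|A\cap Z|$ rounded down to a multiple of $g$.
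- Otherwise we speak of an *$A$-round*. Round $|X^*|$ up and $|Y^*|$ down. Let $|Z|-q$ be $|R\cap Z|$ rounded down.

Then $|X\cup Y|$ differs from $t$ by at most $g-1<\eta^2\epsilon m$. Since $\eta m\ge4$, the run is not abandoned. Choose $w$ by Lemma 3, with $p=\lfloor\epsilon'|A\cap S'|\rfloor$ and $p'=\lfloor\epsilon'|R\cap S'|\rfloor$. This is allowed because $\lfloor\epsilon'|S'|\rfloor\le p+p'+1$. Split the final items as $(A,R)$ does, and let $(A',R')$ be the output.

In an $R$-round, $X\setminus Y\subseteq X^*\setminus Y^*\subseteq A$. Every item of $A$ in $Y\setminus X$ lies in $Y\setminus Y^*$ or in $X^*\setminus X$, so there are at most $2(g-1)$ of them. Also $-(g-1)\le d\le0$ in Lemma 3. Symmetrically, in an $A$-round $Y\setminus X\subseteq R$, at most $2(g-1)$ items of $R$ lie in $X\setminus Y$, and $0\le d\le g-1$.

Now fix a top set $T$ by size. Let $e_j$ be the contribution of $X_j\cup Y_j$ to $|A'\cap T|-|A\cap T|$; the final items contribute nothing. Put $\delta_j=3(g_j-1)$ in an $A$-round and $\delta_j=0$ in an $R$-round. Then:

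- if $X_j\cap T=\emptyset$, no item of $T$ is accepted in round $j$, so $e_j\le0$;
- always $e_j\le\epsilon'|A\cap S_{j+1}|+\delta_j$, by Lemma 3;
- if $Z_j\subseteq T$, then $Z_j$ contributes exactly $d$, so $e_j\le\delta_j$.

Let $i$ be the first round with $X_i\cap T\ne\emptyset$; if there is none, we are done. All items of $S_{i+1}$ are larger than all items of $X_i$, so $S_{i+1}\subseteq T$. Hence
$$|A'\cap T|-|A\cap T|\le\epsilon'|A\cap T|+\sum_{j\ge i}\delta_j .$$
If there is no $A$-round from $i$ on, the last sum is zero. Otherwise let $\ell\ge i$ be the first one. Then
$$|A\cap T|\ge|A\cap S_{\ell+1}|\ge m_\ell/2-4\eta m_\ell\ge m_\ell/3 .$$
Since $m_{j+1}\le(1-\eta)m_j$, we get
$$\sum_{j\ge i}\delta_j\le3\eta^2\epsilon\sum_{j\ge\ell}m_j\le3\eta\epsilon m_\ell\le9\eta\epsilon|A\cap T| .$$
Thus $|A'\cap T|\le(1+\epsilon)|A\cap T|$. The argument for $R'$ and the cost ranking is symmetric. $\square$

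Let $C(n,\epsilon)$ be the least number such that every pair of rankings of $n$ items has an $\epsilon$-cover of that size. Our construction is optimal, including the leading constant.

**Theorem 1.** *For $\epsilon\le\epsilon_0$ and $n\ge1/\epsilon$,*
$$\left\lfloor\frac{\ln(1+\epsilon n)}{\epsilon}\right\rfloor\le\log_2C(n,\epsilon)\le\Big(1+O\big(\sqrt{\epsilon\ln(1/\epsilon)}\big)\Big)\frac{\ln(\epsilon n)}{\epsilon}+O(1/\epsilon).$$
*In particular $C(n,\epsilon)=n^{(\ln2+o(1))/\epsilon}$, where first $n\to\infty$ and then $\epsilon\to0$.*

*Proof.* The upper bound follows from Lemmas 4 and 5. For the lower bound let the two rankings coincide, and number the items from the top. Put $t_0=0$ and $t_j=\lfloor(1+\epsilon)t_{j-1}\rfloor+1$. By induction $t_j\le((1+\epsilon)^j-1)/\epsilon$, so $t_h\le n$ for $h=\lfloor\epsilon^{-1}\ln(1+\epsilon n)\rfloor$.

Consider the $2^h$ splits that put each block $[t_j]\setminus[t_{j-1}]$, $j\le h$, wholly on one side, and reject all later items. Suppose that $(A',R')$ $\epsilon$-covers two of them, which first differ in block $j$. Let both accept $a$ items of $[t_{j-1}]$. The split that rejects block $j$ gives $|A'\cap[t_j]|\le(1+\epsilon)a$. The other gives $|R'\cap[t_j]|\le(1+\epsilon)(t_{j-1}-a)$. Adding, $t_j\le(1+\epsilon)t_{j-1}$, a contradiction. $\square$

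**Theorem 2.** *From the two rankings alone one can compute, in time $n^{O(1/\epsilon)}$, a family of $n^{O(1/\epsilon)}$ rejected lists with the following property. For all sizes and rejection costs consistent with the rankings, and every set of bin sizes, some list has value at most $(1+\epsilon)OPT+1$.*

*Proof.* Use a cover with parameter $\min(\epsilon/2,\epsilon_0)$, and apply Lemma 1 to an optimal split. If $n$ is less than the reciprocal of this parameter, take all $2^n$ lists. $\square$

Packing each accepted list by an APTAS, such as [14] or [17] for variable-sized bins, turns Theorem 2 into an APTAS for the problem with rejection.

## 3 Guessing without an additional bin

We write $A'\preceq A$ if $|A'\cap T|\le|A\cap T|$ for all top sets $T$ by size. Equivalently, $A'$ can be mapped injectively into $A$ so that each item goes to one at least as large. A function $c$ on sets of items is *monotone* if $A'\preceq A$ implies $c(A')\le c(A)$. The function $pack$ is monotone.

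In this section the rejection costs are known, and we find candidates that dominate exactly. As in [2, 5], we round the costs. There, one number is guessed for each class of equal rounded cost. We save the factor $\log(1/\epsilon)$ by treating $1/\epsilon$ neighboring classes in one scan, so that a surplus in one class can serve another.

### 3.1 Scanning a band

Let items $1,\dots,N$ have rounded costs $\bar r_t\in\{v_1,\dots,v_h\}$, where $v_1>\dots>v_h>v_{h+1}=0$. The procedure $\mathrm{Scan}(b,w)$ keeps a level $j$, initially 1, and reads a word $w$ over $\{\text{take},\text{drop}\}$.

On *take*, it scans further items in order and selects those with $\bar r_t\le v_j$, until $b$ more items are selected or the list ends. On *drop*, it increases $j$ by one. It stops at the $h$-th drop.

**Lemma 6.** *For every $U\subseteq[N]$ and every integer $b\ge1$ there is a word with at most $|U|/b+2$ takes whose selection $U'$ satisfies*
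$$|U'\cap[t]|\ge|U\cap[t]|\ \text{ for all }t,\qquad|U'|\le|U|+b-1,\qquad\bar r(U')\le\bar r(U)+v_1(b-1).$$

*Proof.* Replacing an item of $U$ by an earlier item outside $U$ of no greater rounded cost only strengthens the claim. So we may assume that
$$u\in U,\quad t<u,\quad\bar r_t\le\bar r_u\quad\Longrightarrow\quad t\in U.\tag{1}$$
Put $\Delta(t)=|U'\cap[t]|-|U\cap[t]|$. When $t_0$ items have been scanned, call a level $j$ *safe* if selecting exactly those later items with $\bar r_t\le v_j$ would give $\Delta(t)\ge0$ for all $t\ge t_0$. Level 1 is safe at the start.

At level $j$ we drop if level $j+1$ is safe, and take otherwise. Then the current level is always safe. At the end of the list every level is safe, so level $h+1$ is reached. Hence $\Delta\ge0$ throughout.

We claim that $\Delta\le b-1$ throughout. Consider a take at level $j$ that starts after item $t_0$. Level $j+1$ is not safe; let $t_1>t_0$ be the first index at which it would make $\Delta$ negative. Then $t_1\in U$ and $\bar r_{t_1}\ge v_j$. By (1), all items that this take selects up to $t_1$ belong to $U$, so $\Delta$ does not increase up to $t_1$. If the take continues to an index $t\ge t_1$, then
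$$\Delta(t)\le b+\Delta(t_0)-|U\cap(t_0,t_1]|\le b-1$$
by the choice of $t_1$. After the last take $\Delta$ does not increase. This proves the claim, and with it $|U'|\le|U|+b-1$. All takes but the last select $b$ items, which bounds their number.

Let $\pi_t=v_j$ if item $t$ is scanned at level $j$, and $\pi_t=0$ if it is not scanned or $t=N+1$. Then $\pi$ is nonincreasing, and $t\in U'$ exactly when $\bar r_t\le\pi_t$. Therefore
$$\bar r(U')-\bar r(U)\le\pi(U')-\pi(U)=\sum_{t=1}^N(\pi_t-\pi_{t+1})\Delta(t)\le v_1(b-1).\qquad\square$$

### 3.2 Analysis

**Theorem 3.** *From the size ranking and the rejection costs one can compute, in time $n^{O(1/\epsilon)}$, a family of $n^{O(1/\epsilon)}$ sets such that:*

*(a) for every $R\subseteq L$, some member $R'$ has $L\setminus R'\preceq L\setminus R$ and $r(R')\le(1+\epsilon)r(R)$;*

*(b) for every $A\subseteq L$, some member $A'$ has $A'\preceq A$ and $r(A')\ge(1-\epsilon)r(A)$.*

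*From the two rankings alone one can compute a family of $n^{O(\epsilon^{-1}\log n)}$ sets that satisfies (a) for all rejection costs consistent with the cost ranking.*

*Proof.* We may assume $n>1/\epsilon$, since otherwise we take all sets. It suffices to obtain factors $1\pm O(\epsilon)$.

(a) If $r(R)=0$, the set of all items of cost zero works. Otherwise guess $B$ with $B\le r(R)<2B$ among the numbers $2^ir_x$, where $x\in L$ and $0\le i\le\log_2n$. Put
$$K=\lceil\log_2(2n/\epsilon)\rceil,\qquad h=\lceil1/\epsilon\rceil,\qquad M_k=2^{2-k}B,\qquad b_k=\Big\lceil\frac{\epsilon B}{KM_k}\Big\rceil .$$
For $k\in[K]$, *band* $k$ consists of the items with cost in $(M_k/2,M_k]$. Accept the items above the bands; none of them is in $R$. Reject the items below the bands; they cost at most $\epsilon B$ in total.

In band $k$, round the costs up to multiples of $M_k/h$, and let $v_j=(h+1-j)M_k/h$. Then $r\le\bar r\le(1+2\epsilon)r$. Number the band from the largest item down, guess a word, and reject the selection of $\mathrm{Scan}$ with batch length $b_k$.

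Let $U_k$ be the part of $R$ in band $k$. Since $|U_k|M_k\le2r(U_k)$, we have $\sum_k|U_k|/b_k\le4K/\epsilon$. So the words of Lemma 6 have total length at most $4K/\epsilon+K(h+2)=O(\epsilon^{-1}\log n)$, and we try only words within this bound. For the right words, $R'$ has at least as many items as $R$ in every top set. As $M_k(b_k-1)\le\epsilon B/K$,
$$r(R')\le\epsilon B+(1+2\epsilon)r(R)+\epsilon B\le(1+4\epsilon)r(R).$$

(b) If $r(A)=0$, take the empty set. Otherwise form the bands with $B\le r(A)<2B$, and discard all items outside them. This loses at most $\epsilon B$.

Apply Lemma 6 to the part $U$ of $A$ in band $k$, now numbering the items from the smallest up and replacing $\bar r$ by $v_1+v_h-\bar r$. Since $|U'|\ge|U|$, the last inequality of the lemma gives $\bar r(U')\ge\bar r(U)-M_k(b_k-1)$. Delete the $b_k-1$ largest items of $U'$, or all of them if there are fewer. At most $|U|$ items remain, and the $i$-th smallest of them is no larger than the $i$-th smallest item of $U$.

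The union $A'$ of the remaining sets satisfies $A'\preceq A$ and $(1+2\epsilon)r(A')\ge r(A)-3\epsilon B$. The words are counted as before.

For the last statement, note that $b_k=\lceil\epsilon2^{k-2}/K\rceil$ does not depend on $B$. So the construction in (a) uses the costs only to identify the items of cost zero, and to cut the cost ranking into $Kh+2$ possibly empty intervals: the items below the bands, the classes of equal band and rounded cost, and the items above the bands. There are $n^{O(Kh)}=n^{O(\epsilon^{-1}\log n)}$ ways to guess this information. $\square$

By (a), some candidate has value at most $(1+\epsilon)OPT$, with no additive term. The same holds with any monotone $c\ge0$ in place of $pack$.

By (b), a nonnegative additive profit can be maximized within a factor $1-\epsilon$ over any nonempty family of sets that is closed downward under $\preceq$, using $n^{O(1/\epsilon)}$ membership tests. This includes knapsack with a budget on a monotone symmetric norm of the chosen sizes, for which the scheme of [1, Theorem 3.1] takes time $(n/\epsilon)^{O(\epsilon^{-2})}$.

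## 4 Lower bounds

In this section the bins are unit bins, $\epsilon\le1/200$, and $n$ is sufficiently large in terms of $\epsilon$. Put
$$\gamma=100\epsilon,\quad h=\Big\lfloor\frac{\ln n}{8\gamma}\Big\rfloor,\quad W=n^{1/4},\quad v_j=\epsilon(1-\gamma)^j,\quad b_j=\lceil W/v_j\rceil,\quad H=\sum_{j=1}^hb_jv_j .$$
Then $W\le b_jv_j\le2W$, so $hW\le H\le2hW$. Since $1-\gamma\ge e^{-2\gamma}$, we have $v_h\ge\epsilon n^{-1/4}$. For large $n$ it follows that $\sum_{j=1}^hb_j\le n^{2/3}$, and also $\epsilon h\ge1$.

In all constructions the two rankings coincide, and we list the items from the top. We fill the list up to $n$ items with tiny dummy items of cost zero. They can be rejected for free, and we leave them out of all sums. We use Hoeffding's inequality [13] in the following form: a sum of $h$ independent variables in $[0,1]$ with mean $1/2$ is less than $h/4$ with probability at most $e^{-h/8}$.

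### 4.1 Known rejection costs

For $j\in[h]$, let block $j$ consist of $b_j$ items of rejection cost $v_j$.

**Theorem 4.** *Suppose that a family of rejected lists contains, for these rejection costs and all sizes consistent with the ranking, a list of value at most $(1+\epsilon)OPT+n^{1/4}$. Then it has $n^{\Omega(1/\epsilon)}$ members.*

*Proof.* For $x\in\{0,1\}^h$, give the items of block $j$ size $(1+\gamma/2)v_j$ if $x_j=1$, and size $(1-\gamma/2)v_j$ otherwise. These sizes are at most $\epsilon$. They respect the ranking, since $(1+\gamma/2)(1-\gamma)\le1-\gamma/2$.

Put $V=\sum_i\min(s_i,r_i)\le H$. Rejecting the blocks with $x_j=1$ and packing the rest by First Fit shows that $OPT\le V/(1-\epsilon)+1$. Hence
$$(1+\epsilon)OPT+n^{1/4}\le V+3\epsilon H+2+W\le V+8\epsilon hW .$$
Fix a list $R$, and let $y_j$ be the fraction of block $j$ that it contains. Then
$$val(R)\ge s(L\setminus R)+r(R)\ge V+\frac{\gamma W}2\sum_j|x_j-y_j| .$$
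For uniformly random $x$, the last sum is at least $h/4$ except with probability $e^{-h/8}$. In that case $val(R)\ge V+12.5\,\epsilon hW$. So each list serves at most an $e^{-h/8}$ fraction of the vectors $x$, and $e^{h/8}=n^{\Omega(1/\epsilon)}$ lists are needed. $\square$

### 4.2 Two rankings and no additional bin

**Theorem 5.** *Let the two rankings coincide. Suppose that a family of rejected lists contains, for all sizes and rejection costs consistent with them, a list of value at most $(1+\epsilon)OPT$. Then it has $n^{\Omega(\epsilon^{-1}\log n)}$ members.*

*Proof.* Put $N=\lfloor n^{1/3}\rfloor$. For $j\in[h]$, let segment $j$ consist of $N$ consecutive blocks of $b_j$ items each. A vector $x\in[N]^h$ marks block $x_j$ of segment $j$; let $Q_x$ be the set of marked items. In segment $j$ we assign *nominal* sizes $\hat s$ and costs $\hat r$ as follows.

| | before the marked block | in it | after it |
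|---|---|---|---|
| $\hat s$ | $v_j$ | $v_j$ | $v_{j+1}$ |
| $\hat r$ | $v_{j-1}$ | $v_j$ | $v_j$ |

Both are nonincreasing along the list. Marked items have $\hat s=\hat r$, unmarked items have $\hat s=(1-\gamma)\hat r$, and $\hat r(Q_x)=H$.

Scale the sizes so that the unmarked items fill exactly one bin. Every item then has size at most 1, since its segment contains two unmarked items of at least half its size. Divide the costs by $2H$. Rejecting $Q_x$ shows that $OPT\le3/2$.

Let $val(R)\le(1+\epsilon)OPT<2$. Rejecting everything costs at least $N/2\ge2$, so exactly one bin is used. Hence $\hat s(R)\ge H$ and $\hat r(R)\le(1+3\epsilon)H$. It follows that
$$\hat r(R\setminus Q_x)=\frac{\hat r(R)-\hat s(R)}{\gamma}\le0.03H,\qquad\hat r(R\cap Q_x)=\hat s(R)-\hat s(R\setminus Q_x)\ge0.97H .$$
Give each item of segment $j$ the weight $v_j$. This weight does not depend on $x$, is at most $\hat r$, and equals $\hat r$ on $Q_x$. So the symmetric difference of $R$ and $Q_x$ has weight at most $0.06H$.

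If $R$ serves both $x$ and $x'$, the symmetric difference of $Q_x$ and $Q_{x'}$ has weight at most $0.12H\le0.24hW$. Each coordinate in which $x$ and $x'$ differ contributes at least $2W$, so there are fewer than $h/2$ such coordinates. Thus $R$ serves at most $2^hN^{h/2}$ vectors, and $(\sqrt N/2)^h=n^{\Omega(\epsilon^{-1}\log n)}$ lists are needed. $\square$

### 4.3 Adaptive algorithms

For general monotone packing costs, it does not help to let each candidate depend on the packing costs of earlier ones.

**Theorem 6.** *Consider a randomized algorithm that knows the size ranking and the rejection costs, and can evaluate an unknown monotone function $c\ge0$. Suppose that it always finds, with probability at least $1/2$, a set $A$ that minimizes $c(A)+r(L\setminus A)$ within a factor $1+\epsilon$. Then it makes $n^{\Omega(1/\epsilon)}$ evaluations in the worst case.*

*Proof.* Use the blocks and costs of Section 4.1, for which $r$ itself is monotone and $r(L)=H$. For $x\in\{0,1\}^h$, let $A_x$ be the union of the blocks with $x_j=1$. Define
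$$c_x(A)=\begin{cases}\min\{r(A),\ (r(A_x)-2\epsilon H)^+\}&\text{if }A\preceq A_x,\\ r(A)&\text{otherwise.}\end{cases}$$
This function is monotone, because $c_x\le r$ and $\preceq$ is transitive. Say that $A$ *hits* $x$ if $c_x(A)<r(A)$.

Fix $A$ and choose $x$ uniformly. Let $\Delta_j$ be the number of items of $A_x$ in the first $j$ blocks minus the corresponding number for $A$. If $A$ hits $x$, then all $\Delta_j\ge0$, and summation by parts gives
$$\gamma\sum_jv_j\Delta_j\le r(A_x)-r(A)<2\epsilon H\le4\epsilon hW.\tag{2}$$
Given $x_1,\dots,x_{j-1}$, the two possible values of $\Delta_j$ differ by $b_j$. So $|\Delta_j|\ge b_j/2$ with conditional probability at least $1/2$, and the number of such $j$ stochastically dominates a binomial variable with parameters $h$ and $1/2$. If this number is at least $h/4$, then $\gamma\sum_jv_j|\Delta_j|\ge12.5\,\epsilon hW$, which contradicts (2). Thus $A$ hits $x$ with probability at most $e^{-h/8}$.

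Except with probability $e^{-h/8}$, we also have $r(A_x)\ge hW/4\ge2\epsilon H$. Then the optimum is at most $(1-2\epsilon)H$. A set that does not hit $x$ has objective value $H$, so the algorithm must output a set that hits $x$.

Suppose that the algorithm makes at most $\tau$ evaluations. Run it with the answers $r(A)$, stopping it if it exceeds this number. Its queries and its output are then independent of $x$. If none of them hits $x$, the run against $c_x$ is the same. So the success probability is at most $(\tau+2)e^{-h/8}$, and $\tau=n^{\Omega(1/\epsilon)}$. $\square$

## 5 An extension to several carriers

Suppose that the items are to be divided among $k\ge2$ carriers, each with its own ranking. An assignment $(A'_1,\dots,A'_k)$ *$\epsilon$-covers* $(A_1,\dots,A_k)$ if $|A'_i\cap T|\le(1+\epsilon)|A_i\cap T|$ for every $i$ and every top set $T$ of ranking $i$. The idea of giving all errors to a majority owner still applies. We replace the picking procedure by a flow computation.

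**Theorem 7.** *For any $k$ rankings, an $\epsilon$-cover of size $n^{O(k^3/\epsilon)}$ can be computed in time $n^{O(k^3/\epsilon)}$.*

*Proof.* Let $S=L$. While $m=|S|>16k^2/\epsilon$, put $g=\lfloor\epsilon m/(16k^2)\rfloor$ and perform the following round.

1. Guess a carrier $\mu$ and an integer $1\le\ell\le m/g$. Let $P$ be the initial segment of $S$ of length $\ell g$ in ranking $\mu$. Let $P_i(t)$ be the top $tg$ items of $P$ in ranking $i$.
2. For each $i$, guess a sequence $f_i(0)=0,f_i(1),\dots,f_i(\ell)$ with increments in $\{0,1\}$.
3. Find an assignment of $P$ in which, for all $t\in[\ell]$, each carrier $i\ne\mu$ gets at most $gf_i(t-1)$ items of $P_i(t)$, and $\mu$ gets at most $gf_\mu(t-1)+2kg$ items of $P_\mu(t)$. The constraints of each carrier are nested, so this is a flow problem. Abandon the run if there is no solution.
4. Remove $P$ from $S$.

At the end, guess the assignment of the remaining items, using $O(k^3/\epsilon)$ bits. With $\ell$ written in unary, a round uses $O(k\ell)=O(k^3\epsilon^{-1}|P|/m)$ bits. The fractions $|P|/m$ sum to at most $1+\ln n$, which gives the bound on the size.

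Fix $(A_1,\dots,A_k)$. In each round choose $\mu$ with $a:=|A_\mu\cap S|\ge m/k$, and note that $g\le a/4$. Choose the least $\ell$ for which $P$ contains at least $a/2$ items of $A_\mu$. Then between $a/4$ and $a/2$ items of $A_\mu$ remain in $S\setminus P$. Put $f_i(t)=\lfloor|A_i\cap P_i(t)|/g\rfloor$, so that
$$|A_i\cap P_i(t)|\le gf_i(t-1)+2g .$$
Step 3 is feasible: starting from the given assignment, let each $i\ne\mu$ hand its top $2g$ items in $P$, or all if it has fewer, to $\mu$.

Let $T$ be a top set of ranking $i$. In any round, $P_i(t-1)\subseteq P\cap T\subseteq P_i(t)$ for some $t$. So in any solution of step 3, carrier $i$ gets at most $|A_i\cap P\cap T|$ items of $T$, unless $i=\mu$ and $P\cap T\ne\emptyset$. In that case the excess is at most $2kg\le\epsilon a/8$.

In the first round of this kind, $S\setminus P\subseteq T$, so $|A_i\cap T|\ge a/4$. From each such round to the next, the value of $a$ at least halves. With $a$ taken in the first of them, the total excess is therefore at most $\epsilon a/4\le\epsilon|A_i\cap T|$. $\square$

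Suppose now that each carrier either charges a price per item, or packs its items according to its own item sizes in $(0,1]$ and its own bin sizes. Apply the appropriate half of Lemma 1 to each carrier. Some member of the cover then has total cost at most $(1+2\epsilon)OPT+k$.

## 6 Concluding remarks

We have determined, up to a constant factor in the exponent, how many rejected lists must be guessed when the sizes are known only through their ranking. The constant $\ln2$ of Theorem 1 is proved for covers; the best constant for the bin packing objective itself is open. We also do not know the right dependence on $k$ in Theorem 7, or how many lists are needed when the guess may read all sizes and rejection costs but not the available bin sizes.
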